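# Length-Independent Tracking of Unbounded State: What a Recurrence Can Restore and a Parallel Scan Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) tracks a state with *length independence* if it remains correct forever under a bounded perturbation at every step. Parallel scans achieve this for every finite automaton, while the case of counters and stacks was left open. We settle it, allowing the precision to depend on the states visited but not on the sequence length. For scans we obtain a classification. Consider stacks of any depth, with arbitrary gates and merges, whose composites are evaluated by a finite formula in arithmetic, exponentials and comparisons. Such an architecture can realize a target if and only if the number of states fixed by a single word is bounded. Each such architecture therefore needs $\Omega(\log L)$ bits of precision to follow some bounded counter for $L$ steps. Sequential networks have no such limit. Every ReLU RNN with rational weights is simulated in real time by another one that needs only $O(s)$ bits, at every length, while the exact states have bit size at most $s$. The same weights serve every $s$. Finally, even with unrestricted operations, a scan needs exponentially more bits than this network on a one-counter task. These separations are unconditional.

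## 1 Introduction

*Unbounded state* is memory whose range is not fixed in advance: a running count, the open brackets of a program, or a product in an infinite group. RNNs can maintain such state in exact arithmetic (Siegelmann and Sontag, 1995; Weiss et al., 2018). The standard constructions do not survive persistent perturbation. An additive counter that only alternates between 0 and 1 can drift to a wrong value, however fine the arithmetic.

Brandoit et al. (2026) introduced length independence to study this failure for finite targets. They proved that stacks of affine recurrences realize only definite automata, and that their Neural Finite-State Machine (NFSM) realizes every finite automaton under a parallel scan. Thus, for finite state, parallelism costs no robustness. They left open how errors can be removed when the state set is infinite.

No fixed precision holds infinitely many states. One can still require that precision pay only for memory, so that brackets nested ten deep cost the same in a short file as in an endless one. The obvious remedy, rounding to a grid, needs more and more nonlinear units as the grid grows. This raises three questions. (i) Which targets can a scan architecture of fixed size track in this sense? (ii) What form must restoration take when the state is unbounded? (iii) Can one finite RNN perform it while reading a symbol at every step? We answer all three.

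1. A scan architecture can realize a target exactly when the target has finite *persistence*, the largest number of states fixed by one word. Counters, stacks and infinite groups are excluded (Section 3).
2. In any fixed network built from the usual operations, all but boundedly many states must be stored on moving trajectories (Section 4).
3. Every rational ReLU RNN can be made length-independent, with no delay and a constant-factor cost in precision (Section 5).

Section 6 treats scans with unrestricted operations, and Section 7 discusses the scope of the results. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2 Formalization

This section extends length independence to infinite targets and defines the two classes of models that we compare. All norms are maximum norms.

**Targets.** A target is an automaton $(Q,\Sigma,\delta,q_0)$ with a finite alphabet $\Sigma$. The state set $Q$ may be infinite, and every state is reachable from $q_0$. A word $w$ acts on $Q$ by the map $\delta_w$. For a finite set $F\subseteq Q$ containing $q_0$, let $W_F$ be the set of words whose run from $q_0$ stays in $F$.

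**Tracking at finite precision.** An RNN consists of maps $\Phi_x:\mathbb R^d\to\mathbb R^d$ for $x\in\Sigma$, an initial hidden state $h_0$, and a readout $\pi$. We write $\Phi_w$ for the composite along $w$. An *$\eta$-trajectory* of $x_1\cdots x_n$ starts at $h_0$ and satisfies $\|h_t-\Phi_{x_t}(h_{t-1})\|\le\eta$ for $1\le t\le n$.

**Definition 2.1 (Tracking with $p$ bits).** An RNN *tracks $F$ up to length $L$ with $p$ bits* if there are $R\ge\eta>0$ with $R/\eta\le2^p$ such that the endpoint $h$ of every $\eta$-trajectory of every $w\in W_F$ with $|w|\le L$ satisfies:

- **(T1)** *Correctness:* $\pi(h)=\delta_w(q_0)$.
- **(T2)** *Bounded range:* $\|h\|\le R$.

The tracking is *length-independent* if $L=\infty$.

For $F=Q$, this is the definition of Brandoit et al. with a single initial state.

**Scan architectures.** A parallel scan stores each composite update as a fixed number of parameters (Blelloch, 1990). The maps it can store must therefore be closed under composition.

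**Definition 2.2 (Tame scan architecture).** A *scan layer* is a set $\mathcal M$ of maps $\mathbb R^d\to\mathbb R^d$ that contains the identity and is closed under composition. It is *tame* if there is one map $E:\mathbb R^m\times\mathbb R^d\to\mathbb R^d$, definable in an o-minimal expansion of the real field, such that every $f\in\mathcal M$ equals $E(\theta,\cdot)$ for some $\theta$.

A *scan architecture* is a list of layers $\mathcal M_1,\dots,\mathcal M_r$, and it is tame if all its layers are. An *instance* adds an initial hidden state, a readout and gates. At each step, the gate of layer $\ell$ selects the element of $\mathcal M_\ell$ to apply. It is an arbitrary function of the symbol and of the old values of the layers below $\ell$.

Every finite formula in arithmetic operations, $\exp$, $\log$ and comparisons is definable in this sense (Wilkie, 1996). This includes ReLU, sigmoid, softmax, normalization and $\arg\max$. Hence affine layers and NFSM blocks are tame, as are Möbius and Riccati layers (Shaj et al., 2026; Farsang et al., 2026). Rounding an unbounded number to the nearest integer is not tame. We place no condition on the merge, the gates or the readout, and we do not assume continuity.

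An architecture *realizes* a target if, for every finite $F$, some instance tracks $F$ with length independence at some finite precision. The instance may depend on $F$.

**ReLU recurrences.** A *ReLU map* is a function computed by a feedforward ReLU network with rational weights. In a *rational ReLU RNN*, every $\Phi_x$ is a ReLU map and $h_0\in\mathbb Q^d$. The *size* of $h\in\mathbb Q^d$ is the least integer $s\ge1$ such that $h=y/m$ for an integer vector $(y,m)$ with $m\ge1$ and $\|(y,m)\|\le2^s$.

## 3 A tame scan realizes exactly the targets of finite persistence

The classification compares one number attached to the target with one attached to the architecture.

**Definition 3.1 (Persistence and holding number).** The *persistence* of a target is
$$\sup_{w\in\Sigma^+}\ \#\{q\in Q\mid \delta_w(q)=q\}.$$
For a map $f$, let
$$Z(f,R,\varepsilon)=\{h\mid \|h\|\le R,\ \|f(h)-h\|\le\varepsilon\}.$$
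The *holding number* $\nu(\mathcal M)$ of a set of maps is the supremum of the number of connected components of $Z(f,R,\varepsilon)$, over $f\in\mathcal M$ and $R,\varepsilon>0$.

A tame layer has a finite holding number (Lemma B.1). The number is 1 for an affine layer and at most $P$ for an NFSM head with $P$ indices. It is at most $2^m$ when every composite is evaluated by a network with $m$ ReLU units.

**Theorem 3.2 (Classification of tame scans).** *A target is realized by some tame scan architecture if and only if its persistence is finite. More precisely:*

*(i) Consider a tame architecture of depth $r$ and total width $d$, and put $N=\prod_\ell\nu(\mathcal M_\ell)$. Suppose that words $u_1,\dots,u_{N+1}$ lead to distinct states, that a nonempty word $w$ fixes these states, and that every $u_iw$ lies in $W_F$. If an instance tracks $F$ up to length $L$ with $p$ bits, then*
$$p\ \ge\ \frac{\log_2L}{r\,d\,(N+2)}-O(1).$$
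*The constant depends only on the architecture and on these words.*

*(ii) Every target of persistence at most $P$, where $P\ge1$, is realized by one scalar affine layer followed by one NFSM head with $P$ indices. This architecture has $N\le P$.*

Part (i) rests on closure under composition. A bounded orbit eventually returns close to a point it has visited. In a scan, the long composite that produces this return is no more complicated than a single step. Its almost fixed points form boundedly many components, and the perturbation can move the hidden state anywhere within one component.

The threshold is exact: the least $N$ that suffices for a target of positive persistence is that persistence. For finite targets, persistence one is equivalent to definiteness. The limit on affine stacks of Brandoit et al. is thus the case $N=1$.

**Corollary 3.3 (Tame scans do not count).** *No tame scan architecture realizes the integer counter, a stack of brackets, or an infinite group over a symmetric generating set. If some symbol leaves every state unchanged, a target is realizable if and only if it is finite.*

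In the first three cases, infinitely many states are fixed by the word $+-$, by a matched pair of brackets, and by $gg^{-1}$, respectively.

The theorem also prices bounded tasks. With two bracket types and depth at most $n$, a matched pair fixes at least $2^{n-1}$ states without exceeding that depth. A scan whose composites are evaluated by ReLU networks then needs at least $n-1$ units, at any precision. Each unit buys at most one bit of persistent memory, and finer arithmetic buys none.

## 4 Unbounded state requires a moving code

The NFSM stores each state at a point and returns to that point at every step. This mechanism cannot be extended to unbounded state, even without a scan.

**Proposition 4.1 (Static codes have bounded capacity).** *Let the maps $\Phi_x$ be definable in an o-minimal expansion of the real field. Fix $w\in\Sigma^+$ and $T\ge1$. There is a finite $N_T$ with the following property. Suppose the RNN tracks a set $F$ with length independence at level $\eta$. Consider the endpoints $h$ of $\eta$-trajectories of words $u$ with $uw\in W_F$ and $\delta_{uw}(q_0)=\delta_u(q_0)$. Those satisfying*
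$$\|\Phi_{w^T}(h)-h\|\le\eta/2$$
*represent at most $N_T$ states. If each $\Phi_x$ is a ReLU network with $m$ units, one can take $N_T=2^{m|w|T}$.*

A fixed ReLU RNN that holds $n$ counter values must therefore keep some of them on trajectories that take $\Omega(\log n)$ steps to come back. The bound $N_T$ grows with $T$, whereas closure under composition prevents such growth in a tame scan. The next section uses this growth.

## 5 Every ReLU recurrence can be made length-independent

**Theorem 5.1 (Real-time restoration).** *Let $\Phi$ be a rational ReLU RNN of width $d$. There are a rational ReLU RNN $\Psi$ of width $O(d+|\Sigma|)$ whose maps have bounded range, a readout $\pi$, and a constant $C$ with the following property.*

*Let $s\ge1$, and let $w$ be a word of any length along which all exact states $h_t$ of $\Phi$ have size at most $s$. If $\eta\le2^{-Cs}$, then every $\eta$-trajectory $(\tilde y_t)$ of $\Psi$ on $w$ satisfies*
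$$\pi(\tilde y_t)=h_t\qquad\text{for all }0\le t\le|w|.$$
*Moreover, for every integer vector $\alpha$, after enlarging $C$, the test $\alpha\cdot(h_t,1)>0$ is decided by the sign of a fixed linear function of $\tilde y_t$.*

The network $\Psi$ knows neither $s$ nor $\eta$. No stability is assumed of $\Phi$, which may amplify errors exponentially. Every coordinate of $\Psi$ is perturbed, including those that carry out the restoration. We describe the construction here and give it in full in Appendix C.

**Two copies and a queue.** A *live* copy of the state follows the input and supplies the output. A *working* copy is set aside for repair, while arriving symbols enter a queue. After the repair, the working copy replays the queue faster than symbols arrive. It then overwrites the live copy, and the cycle starts again.

**Rounding across time.** Write $\langle a\rangle$ for the distance from $a$ to the nearest integer. For an integer $B$, the map $a\mapsto\langle Ba\rangle$ needs a fixed number of units on a bounded interval. Its $k$-th iterate resolves the grid $B^{-k}\mathbb Z$. In $O(k)$ steps, the network measures the offset of the working copy from this grid and subtracts it.

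**Recovering the spent digits.** Each simulated step refines the grid, so rounding alone would let the precision grow with time. Each cycle therefore also removes redundant digits. Once the grid is much finer than the state requires, a cycle removes more digits than it adds. Cycles then last $O(s)$ steps, and every small perturbation is erased exactly within $10s$ steps.

**Corollary 5.2 (Precision pays for memory only).** *For each target below, one rational ReLU RNN gives length-independent tracking for all $n\ge2$:*

- *the integer counter, with $O(\log n)$ bits on $\{-n,\dots,n\}$;*
- *any deterministic multi-stack machine that makes one move per symbol, with $O(n)$ bits on configurations of stack height at most $n$;*
- *any finitely generated group of rational matrices, with $O(n)$ bits on the ball of radius $n$.*

Apply Theorem 5.1 to $h\mapsto h\pm1$, to the stack encoding of Siegelmann and Sontag (1995), and to multiplication by the generators. In that encoding, a move is a ReLU map and a configuration of height $n$ has size $O(n)$.

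Together, Theorems 3.2 and 5.1 separate the two model classes on ordinary counting. Fix a tame architecture and any $n$ with $2n>N$. On $\{-n,\dots,n\}$ the architecture needs $\Omega(\log L)$ bits, while the sequential network needs $O(\log n)$ bits at every length. The order $\log L$ is sharp, since the affine counter is correct for $\eta<1/(2L)$.

## 6 Unrestricted scans need an exponential budget

A scan equipped with integer rounding can count, so tameness cannot be dropped from Theorem 3.2. Unrestricted operations still do not give scans an analogue of Theorem 5.1. Following Brandoit et al., say that a layer has *budget $\beta$* if its maps can be named with $\beta$ bits, that is, $|\mathcal M|\le2^\beta$.

**Proposition 6.1 (One counter can exhaust the budget).** *Consider the integer counter, started at 0, with a third symbol that exchanges the values 0 and 1. Let $F_n=\{-n,\dots,n\}$ with $n\ge5$. One rational ReLU RNN tracks every $F_n$ with length independence and $O(\log n)$ bits. Any scan architecture that tracks $F_n$ at all lengths has a layer of budget at least $\log_2(n!/2)$, at any depth and even in exact arithmetic.*

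The lower bound is an application of the Krohn–Rhodes theorem. Theorem 5.1 supplies the perturbed network against which it is compared.

## 7 Discussion

Tame scans and length independence are compatible exactly for targets of finite persistence. Beyond these, restoration needs composites whose complexity grows with their length. Sequential ReLU networks have such composites, and they suffice to protect everything these networks compute in exact rational arithmetic.

The results have three limits. First, perturbations are bounded and worst-case, so the lower bounds concern guarantees and not every run of a particular machine. Second, the cell of $\Psi$ is a deep feedforward network of fixed size. We do not obtain a single-layer Elman cell, and $C$ is not optimized. Third, the results concern existence. Whether gradient training finds moving codes remains open.

## References

- E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.
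- M. Blanc and O. Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.
- G. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.
- J. Brandoit, A. Fyon, T. Braipson, T. Clara, F. De Geeter, P. Sacré, D. Ernst and G. Drion. Length-independent state tracking under a parallel scan. arXiv preprint, September 2026.
- J. Chung, H. Choi and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- N. El-Naggar, P. Madhyastha and T. Weyde. Theoretical conditions and empirical failure of bracket counting on long sequences with linear recurrent networks. arXiv:2304.03639, 2023.
- M. Farsang, R. Hasani, D. Rus and R. Grosu. Riccati state space models: non-iterative parallelization for nonlinear sequence modeling. arXiv:2609.35441, 2026.
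- D. Graça, M. Campagnolo and J. Buescu. Robust simulations of Turing machines with analytic maps and flows. *CiE*, 2005.
- J. Hewitt, M. Hahn, S. Ganguli, P. Liang and C. Manning. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*, 2020.
- J. Kilian and H. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128, 1996.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Transactions of the AMS*, 116, 1965.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10, 1998.
- W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- M. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.
- V. Shaj, C. Barker, A. Scannell, A. Szecsenyi, E. Crowley and A. Storkey. Kalman linear attention. arXiv:2602.10743, 2026.
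- H. Siegelmann and E. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Weiss, Y. Goldberg and E. Yahav. On the practical computational power of finite precision RNNs for language recognition. *ACL*, 2018.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

## Appendix A: Related work

**Robust state tracking.** The perturbation model, the NFSM and the scan budget come from Brandoit et al. (2026). Chung et al. (2026) also study error control in affine recurrences. Our proof of Theorem 3.2(i) develops the layer-by-layer induction of Brandoit et al. They freeze an affine layer at its unique fixed point. A tame layer may have no fixed point, so we use the perturbation to create a periodic orbit and to steer several runs onto it. Part (ii) adapts their prefix argument for definite automata.

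**Counting and nesting.** Weiss et al. (2018) give counting constructions, and El-Naggar et al. (2023) study the failure of trained counters on long inputs. Hewitt et al. (2020) handle bounded-depth brackets with a network whose size grows with the depth. Theorem 3.2 shows that such growth is unavoidable for tame scans. Corollary 5.2 shows that a sequential network can use precision in its place, even under perturbation.

**Computation under noise.** A fixed noise level on a bounded domain reduces analog computation to finite state (Maass and Orponen, 1998). This is consistent with our results, since each $\eta$ serves a finite part of the target. Asarin and Bouajjani (2001) study vanishing perturbations, and Blanc and Bournez (2023) relate polynomial precision to polynomial space. Those works concern reachability and offline computation. A halting computation in space $s$ has at most $2^{O(s)}$ steps, whereas an input stream has no such bound and cannot be paused. Graça et al. (2005) correct errors with a periodic analytic function, which is not tame.

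**Linear and nonlinear recurrences.** Merrill et al. (2026) separate linear from nonlinear RNNs under complexity-theoretic assumptions. Our separation concerns precision. It needs no such assumption, covers nonlinear scans, and holds for a task that one affine unit solves in exact arithmetic.

**Provenance of the construction.** Digit encodings with gaps are from Siegelmann and Sontag (1995), and iterated sawtooth maps were used by Telgarsky (2016). Kilian and Siegelmann (1996) periodically restore decaying counters, in a simulation with exponential slowdown. Repairing a second copy while queuing updates is the global rebuilding method for data structures (Overmars, 1983). To our knowledge, the real-time restoration of an arbitrary rational ReLU RNN at length-independent precision is new.

## Appendix B: Proofs of theorems and lemmas

### B.1 Almost fixed points

**Lemma B.1 (Holding numbers).** *A set of maps contained in a definable family has a finite holding number. If each map is affine on each of at most $P$ convex sets covering $\mathbb R^d$, the holding number is at most $P$.*

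*Proof.* In an o-minimal expansion of the real field, the members of a definable family of sets have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Apply this to $Z(E(\theta,\cdot),R,\varepsilon)$, with parameters $(\theta,R,\varepsilon)$. In the second case, $Z(f,R,\varepsilon)$ is a union of at most $P$ convex sets. ∎

An affine map has one such piece. A network with $m$ ReLU units has at most $2^m$, one for each activation pattern. An NFSM head with $P$ indices consists of the identity and the maps $h\mapsto\mathbf 1_{\sigma(\arg\max h)}$ on $\mathbb R^P$. Here $\sigma$ is any map of $\{1,\dots,P\}$ to itself, $\mathbf 1_i$ is a basis vector, and ties go to the lowest index. These maps are constant on each of $P$ convex sets.

**Lemma B.2 (Steering within a component).** *Let $g:\mathbb R^m\to\mathbb R^m$ and $\Gamma=\lceil4R/\eta\rceil$. If $a$ and $a'$ lie in one component of $Z=Z(g,R,\eta/2)$, there are points $a=a_0,\dots,a_n=a'$ with $n\le2\Gamma^m$ and $\|a_{i+1}-g(a_i)\|\le\eta$.*

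*Proof.* The points joined to $a$ by a chain in $Z$ with steps of length at most $\eta/2$ form an open and closed subset of $Z$. This subset therefore contains $a'$. Take a shortest chain, and cover $[-R,R]^m$ by $\Gamma^m$ cubes of diameter at most $\eta/2$. No cube contains three points of the chain, since otherwise the chain could be shortened. Finally,
$$\|a_{i+1}-g(a_i)\|\le\|a_{i+1}-a_i\|+\|a_i-g(a_i)\|\le\eta.\qquad∎$$

### B.2 The classification

*Proof of Theorem 3.2(i).* Let $R$ and $\eta$ be as in Definition 2.1. Put
$$\nu_\ell=\nu(\mathcal M_\ell),\qquad \Gamma=\lceil4R/\eta\rceil,\qquad K_\ell=\bigl(4\Gamma^{d(N+2)}\bigr)^\ell.$$
Suppose that $L\ge\max_i|u_i|+|w|K_r$. Every word $u_iw^m$ lies in $W_F$, so (T1) and (T2) apply to it whenever $m\le K_r$.

The lowest $\ell$ layers form an RNN of their own. We show by induction on $\ell$ that there are a value $c$ of these layers and a set $I\subseteq\{1,\dots,N+1\}$ with $|I|>\nu_{\ell+1}\cdots\nu_r$ such that:

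- **(a)** for each $i\in I$, some $\eta$-trajectory of a word $u_iw^m$ with $m\le K_\ell$ ends with its lowest $\ell$ layers at $c$;
- **(b)** the lowest $\ell$ layers have a *loop*: an $\eta$-trajectory from $c$ to $c$ along a word $w^m$ with $1\le m\le K_\ell$.

For $\ell=0$, take all $N+1$ indices and the word $w$.

Assume the claim for some $\ell<r$. Let $v_i$ be the value of layer $\ell+1$ at the end of trajectory $i$. Extend each trajectory by repeating the loop, leaving all higher layers unperturbed. On each repetition, the gate of layer $\ell+1$ receives the same sequence of inputs, for every $i$. Each repetition therefore applies the same composite $f\in\mathcal M_{\ell+1}$ to that layer.

Let $J=\Gamma^{d(N+1)}$. By (T2), the tuples $(f^j(v_i))_{i\in I}$ for $0\le j\le J$ lie in a set covered by $J$ cubes of diameter at most $\eta/2$. Two of them, at times $j<j'$, share a cube. Put $g=f^{j'-j}$, which belongs to $\mathcal M_{\ell+1}$. Then
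$$f^j(v_i)\in Z(g,R,\eta/2)\qquad\text{for every }i\in I.$$
This set has at most $\nu_{\ell+1}$ components. One of them contains $f^j(v_i)$ for all $i$ in a set $I'$ with $|I'|>\nu_{\ell+2}\cdots\nu_r$. Choose a point $a'$ in that component.

Call $j'-j$ consecutive loops a *block*. A block returns the lowest $\ell$ layers to $c$ and applies $g$ to layer $\ell+1$. At its last step we may also perturb layer $\ell+1$ by up to $\eta$, because the norm is the maximum norm. By Lemma B.2, after $j$ loops and at most $2\Gamma^d$ blocks, each trajectory with $i\in I'$ reaches $(c,a')$ in its lowest $\ell+1$ layers. The number of copies of $w$ it has used is at most
$$K_\ell\,(1+J+2\Gamma^dJ)\le K_{\ell+1}.$$
This proves (a). One block with the final perturbation $a'-g(a')$ is a loop at $(c,a')$, which proves (b).

At $\ell=r$, we have $|I|\ge2$. Two trajectories for different target states then end at the same hidden state, contradicting (T1). Hence $L<\max_i|u_i|+|w|K_r$. The bound follows from $\Gamma\le5\cdot2^p$. ∎

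*Proof of Theorem 3.2(ii).* Fix $F$. Let $\delta^F_v$ be the partial map on $F$ that agrees with $\delta_v$ wherever the run stays in $F$, and is undefined elsewhere. Put $k=(|F|+1)^{|F|}$, the number of partial maps on $F$.

A word $v$ of length $k$ has two prefixes $a$ and $aw$, with $w$ nonempty, such that $\delta^F_a=\delta^F_{aw}$. Then $w$ fixes every point in the image of $\delta^F_a$. That image has at most $P$ elements, and hence so does the image $I_v$ of $\delta^F_v$. For $|v|<k$, put $I_v=\{\delta_v(q_0)\}$. Number the elements of each $I_v$ by distinct indices in $\{1,\dots,P\}$.

Call the last $\min(t,k)$ symbols the *window* at time $t$. Along a word in $W_F$, the state lies in $I_v$, where $v$ is the window. The first layer will store the window, and the second will store the index.

Assign the digits $\gamma(x)\in\{2,4,\dots,2|\Sigma|\}$ bijectively to the symbols, and let $D=2|\Sigma|+2$. The first layer starts at 0 and applies $h\mapsto(h+\gamma(x))/D$. Its accumulated error is at most $2\eta$. Multiplied by $D^k$, its exact value is an even integer that identifies the window, plus a remainder in $[0,1)$. Exact values for different windows are thus more than $D^{-k}$ apart. For $\eta\le D^{-k}/4$, the perturbed value determines the window.

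The second layer starts at the index of $q_0$. Its gate knows the window $v$ and the symbol $x$, and hence the next window $v'$. It selects a table sending the index of $q\in I_v$ to the index of $\delta_x(q)$ whenever $\delta_x(q)\in I_{v'}$. The other entries are arbitrary. A perturbation below $1/2$ does not change the $\arg\max$ of a basis vector. The window and index therefore give the correct state at every step, and both layers have norm at most 2. ∎

### B.3 Static codes and the budget

*Proof of Proposition 4.1.* Let $g=\Phi_{w^T}$ and $N_T=\nu(\{g\})$. Lemma B.1 gives finiteness and the bound for ReLU networks. By (T2), the endpoints in question lie in $Z(g,R,\eta/2)$. If two lie in one component, Lemma B.2 extends the trajectory of the first, along a power of $w$, until it ends at the second. The extended word lies in $W_F$ and leads to the same target state. By (T1), both endpoints represent that state. ∎

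*Proof of Proposition 6.1.* On integers, the exchange symbol $\tau$ acts by
$$h\mapsto h+\mathrm{ReLU}(1-|h|)-\mathrm{ReLU}(1-|h-1|).$$
Theorem 5.1 gives the upper bound.

For the lower bound, we may assume that every layer is a finite set of maps. Let $X_\ell$ be the orbit of the initial value of layer $\ell$ under $\mathcal M_\ell$. On $X=\prod_\ell X_\ell$, each $\Phi_x$ belongs to the wreath product of the layers.

For $0\le j\le n-2$, the word $w_j=(-)^j\,\tau\,(+)^j$ acts on $\{0,\dots,n-1\}$ as the transposition $(j\ \ j{+}1)$, without leaving $F_n$. Let $V\subseteq X$ consist of the hidden states reached by $(+)^q$, for $0\le q<n$, followed by any product of the words $w_j$. The maps $\Phi_{w_j}$ preserve $V$. The readout sends $V$ onto $\{0,\dots,n-1\}$ and intertwines these maps with the transpositions. Thus the semigroup they generate on $X$ maps onto $S_n$, and a subsemigroup maps onto the simple group $A_n$.

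If a finite simple group is a quotient of a subsemigroup of a wreath product of finite transformation monoids, it is a quotient of a subsemigroup of one factor (Krohn and Rhodes, 1965). Hence $|\mathcal M_\ell|\ge n!/2$ for some $\ell$. ∎

## Appendix C: The restoring network in detail

This appendix proves Theorem 5.1. We encode the state, write the restoration as a program, and bound its exact run. We then show that the resulting network erases perturbations.

### C.1 Frames

In the network for $\Phi_x$, multiply every bias by a new input $m$. The result is a positively homogeneous ReLU map $\widehat\Phi_x(y,m)$, equal to $m\,\Phi_x(y/m)$ for $m>0$. On integer inputs, its outputs have a fixed common denominator.

Choose an integer $b\ge2$ that is divisible by these denominators and by those of $h_0$. Take it also larger than $\|h_0\|$ and than the Lipschitz constants of the maps $\widehat\Phi_x$. Put $B=b^2$ and
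$$G_x(y,m)=b\,\bigl(\widehat\Phi_x(y,m),\,m\bigr).$$
Then $G_x$ preserves $\mathbb Z^{d+1}$, and $\|G_x(v)\|\le B\|v\|$.

**Definition C.1 (Frame).** A *frame for $h$ of level $k\ge1$* is a pair $(z,u)$ with $u=B^{-k}$ and $\|z\|\le1$, such that $v=z/u$ is an integer vector equal to $b^i(h,1)$ for some integer $i\ge0$.

The pair $\bigl(b(h_0,1)/B,\ 1/B\bigr)$ is a frame for $h_0$ of level 1. The ReLU map
$$S_x(z,u)=\bigl(G_x(z)/B,\ u/B\bigr)$$
sends a frame for $h$ of level $k$ to a frame for $\Phi_x(h)$ of level $k+1$.

**Lemma C.2 (Long frames can be shortened).** *Let $(z,u)$ be a frame for $h$ of level $k$, and let $j=\lfloor k/4\rfloor$.*

*(a) If $v\in B^j\mathbb Z^{d+1}$, then $(z,B^ju)$ is a frame for $h$ of level $k-j$.*

*(b) If $\|z\|\le B^{-j}$, then $(B^jz,B^ju)$ is a frame for $h$ of level $k-j$.*

*If $h$ has size at most $s$ and $k\ge2s$, at least one of the two conditions holds.*

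*Proof.* Parts (a) and (b) follow from the definition. The least common denominator of $h$ divides a power of $b$ and is at most $2^s$. Each prime occurs in it at most $s$ times, so it divides $b^s$. If $i\ge s+2j$, the condition in (a) therefore holds. Otherwise,
$$\|v\|\le b^{s+2j}\,2^s\le B^{s+j}.$$
Since $k\ge s+2j$, this gives $\|z\|\le B^{s+j-k}\le B^{-j}$. ∎

### C.2 Programs as ReLU maps

A *program* has a finite vector $\varrho$ of real registers and finitely many instructions. Instruction $i$ evaluates a scalar ReLU map $\tau_i(\varrho)$. Its outcome is $o=1$ if the value is at least 1, and $o=0$ if the value is at most 0. We call such values *decisive*. The instruction then applies a ReLU map $A_i^o$ to the registers and jumps to instruction $\mathrm{next}(i,o)$. An unconditional assignment uses a constant test.

Store the current instruction as a basis vector $\chi$, and let $\kappa(a)=\min(1,\max(0,3a-1))$. Define
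$$g_i^1=\min\bigl(\kappa(\chi_i),\,\kappa(\tau_i(\varrho))\bigr),\qquad g_i^0=\min\bigl(\kappa(\chi_i),\,1-\kappa(\tau_i(\varrho))\bigr).$$
The update is
$$\chi'=\sum_{i,o}g_i^o\,\mathbf 1_{\mathrm{next}(i,o)},\qquad \varrho'=\sum_{i,o}\max\bigl(-3g_i^o,\ \min(3g_i^o,\,A_i^o(\varrho))\bigr),\tag{1}$$
with minima and maxima taken coordinatewise. This is a ReLU map with bounded range.

Suppose that $\chi$ is within $1/3$ of $\mathbf 1_i$, and that $\tau_i(\varrho)$ is within $1/3$ of a decisive value with outcome $o$. Then $g_i^o=1$ and all other gates vanish. Thus (1) executes the instruction, clips the result to $[-3,3]$, and produces an exact basis vector $\chi'$.

We use four subroutines.

**Counted loops.** Given $u=B^{-k}$ and $a\in\{1,4\}$, a block of instructions can be repeated $\lfloor k/a\rfloor$ times. Set $\xi\leftarrow u$. While $B^a\xi-1\le0$, run the block and set $\xi\leftarrow B^a\xi$. The test is decisive because $\xi$ is a power of $B$.

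**Folding.** On $[-3,3]$, the function $a\mapsto\langle Ba\rangle$ agrees with a ReLU map. Since $\langle B\langle a\rangle\rangle=\langle Ba\rangle$, applying it $k\ge1$ times gives $\langle B^ka\rangle$. We fold vectors coordinatewise.

**Zero tests.** Suppose that $a=0$ or $B^{-k}\le a\le1$. Applying $a\leftarrow\min(1,Ba)$ a total of $k$ times gives 0 or 1, respectively. Both values are decisive.

**The queue.** With the digits $\gamma$ and base $D$ of Section B.2, store $x_1\cdots x_n$ as
$$(\omega,\mu)=\Bigl(\sum_{i=1}^n\gamma(x_i)D^{-i},\ D^{-n}\Bigr).$$
Appending $x$ is the linear map $(\omega,\mu)\mapsto(\omega+\gamma(x)\mu/D,\ \mu/D)$. The value $D\mu-1$ is a decisive test for emptiness.

For a nonempty queue, $D\omega\in[\gamma(x_1),\gamma(x_1)+1)$. Hence $D\omega-\gamma(x)+1$ is a decisive test for $\gamma(x_1)\ge\gamma(x)$, and at most $|\Sigma|$ such tests identify $x_1$. Appending symbols between these tests does not affect their outcomes. Removing $x_1$ is the map $(\omega,\mu)\mapsto(D\omega-\gamma(x_1),\ D\mu)$.

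### C.3 The restoring cycle

The registers hold a live frame, a working frame $(z,u)$, the queue, and $O(d)$ scratch values. Initially both frames equal the level-1 frame for $h_0$, the queue is empty, and the scratch values are zero. The program repeats the following cycle, where $k$ is the level of the working frame when the cycle starts.

1. **Round.**
   - Load the loop counter from $u$. Set $u\leftarrow1$, and divide $u$ by $B$ a total of $k$ times.
   - Set $a\leftarrow z+u/4$ coordinatewise, and fold $a$ a total of $k$ times.
   - Set $a\leftarrow a-1/4$, and divide $a$ by $B$ a total of $k$ times.
   - Set $z\leftarrow z-a$, and set all scratch values to zero.

2. **Shorten.** Test the two conditions of Lemma C.2, with $j=\lfloor k/4\rfloor$.
   - For (a), form $B^ju$ and use it to count $k-j$ foldings of a copy of $z$. The result is $\langle v/B^j\rangle$. Its norm is zero or at least $u$, so the zero test applies.
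   - For (b), form $B^{-j}$ by $j$ divisions. Then $\mathrm{ReLU}(\|z\|-B^{-j})$ is a multiple of $u$, so the zero test applies again.
   - If a condition holds, apply the first applicable replacement by $j$ multiplications.

3. **Replay.** While the queue is nonempty, remove its first symbol $x$ and apply $S_x$ to the working frame.

4. **Commit.** Within the same instruction that finds the queue empty, copy the working frame to the live frame. In that instruction, also set the queue to $(0,1)$, set all scratch values to zero, and jump to step 1.

The network step $\Psi_x$ applies $S_x$ to the live frame, appends $x$ to the queue, and then applies (1) a total of $c$ times. The constant $c$ is fixed below. Thus $\Psi_x$ is a ReLU map with bounded range, acting on $O(d+|\Sigma|)$ coordinates.

**Lemma C.3 (Rounding is exact).** *Let $(z,u)$ be a frame of level $k$. Run step 1 from $(z+e,\tilde u)$, where $\|e\|\le u/4$, with each loop making $k$ iterations. The resulting working frame is exactly $(z,u)$.*

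*Proof.* The first loop produces $B^{-k}=u$. Since $z/u$ is an integer vector and each coordinate of $1/4+e/u$ lies in $[0,1/2]$, folding gives
$$\langle z/u+1/4+e/u\rangle=1/4+e/u.$$
The subtraction and the last loop leave $a=e$. ∎

In the unperturbed run, step 1 therefore leaves the working frame unchanged. By induction along this run, all tests are decisive and all registers have absolute value at most 2. At each commit, the working frame has processed every symbol read so far. Hence the live frame after step $t$ is a frame for $h_t$.

Steps 1 and 2 contain a fixed number of loops, each with at most $k$ iterations. Replaying a symbol takes a bounded number of instructions. There is thus an integer $A$, independent of $c$, with the following property: any initial part of a cycle during which $n$ symbols arrive uses at most $A(k+n)$ instructions. We set $c=9A$.

**Lemma C.4 (Cycles stay short).** *Suppose that all states $h_t$ along a word have size at most $s$. In the unperturbed run, every cycle starts at level at most $24s$ and receives at most $5s$ symbols. The live frame has level at most $29s$.*

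*Proof.* If $n\ge1$ symbols have arrived during a cycle, the cycle has executed at least $c(n-1)$ instructions. Hence $9(n-1)\le k+n$, which gives
$$n\le k/8+2.$$
Let $k'$ be the level at the start of the next cycle. If $k<2s$, then $k'\le k+n\le24s$. If $2s\le k\le24s$, Lemma C.2 applies, and
$$k'=k-\lfloor k/4\rfloor+n\le 7k/8+3\le24s.$$
The first cycle starts at level 1, so $k\le24s$ always. It follows that $n\le3s+2\le5s$, and the live level is at most $k+n\le29s$. ∎

### C.4 Perturbations are erased

Fix a word $w$ as in Theorem 5.1, and let $(y_t)$ be the unperturbed run of $\Psi$. Choose $\Lambda\ge2$ such that every register, control value and test value computed within a step is a $\Lambda$-Lipschitz function of the hidden state at the start of that step. This constant depends only on $\Psi$. Put
$$T=10s,\qquad \varepsilon=\tfrac14\,\Lambda^{-T}B^{-24s}.$$

**Lemma C.5 (One perturbation disappears).** *If $t+T\le|w|$ and $\|y-y_t\|\le\varepsilon$, then*
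$$\Psi_{x_{t+1}\cdots x_{t+T}}(y)=y_{t+T}.$$

*Proof.* Compare the runs from $y$ and from $y_t$, with no further perturbation. During these $T$ steps, their registers, control values and test values differ by at most $\Lambda^T\varepsilon=B^{-24s}/4<1/3$. By Section C.2, they execute the same instructions with the same outcomes. Clipping is inactive in both runs, since all registers remain strictly inside $[-3,3]$.

By Lemma C.4, at least two commits occur during these steps. After the first, the runs have identical queues and scratch values, and subsequent arrivals keep the queues identical. Their working frames differ by at most $B^{-24s}/4\le u/4$. By Lemma C.3, the next rounding phase makes the working frames identical. That phase ends by clearing the scratch values.

The program never reads the live frame. From then on, the runs can therefore differ only in that frame, and the second commit overwrites it. ∎

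**Lemma C.6 (Errors do not accumulate).** *If $\Lambda^T\eta\le\varepsilon$, every $\eta$-trajectory of $w$ satisfies $\|\tilde y_t-y_t\|\le\Lambda^T\eta$ for all $t$.*

*Proof.* Over at most $T$ steps, a perturbed run and an unperturbed run from the same point separate by at most
$$\eta\,(1+\Lambda+\dots+\Lambda^{T-1})\le\Lambda^T\eta.$$
This proves the claim for $t\le T$. For $t>T$, induction gives $\|\tilde y_{t-T}-y_{t-T}\|\le\varepsilon$. By Lemma C.5, the unperturbed run from $\tilde y_{t-T}$ arrives exactly at $y_t$. The same estimate then bounds its distance from $\tilde y_t$. ∎

*Proof of Theorem 5.1.* Choose $C$ so that, for every $s\ge1$, the inequality $\eta\le2^{-Cs}$ implies
$$\Delta:=\Lambda^T\eta\le\min\bigl(\varepsilon,\ B^{-58s}/16\bigr).$$
This is possible because $T=10s$ and both $\Lambda$ and $B$ are constants.

Let $(z,u)$ and $(\tilde z,\tilde u)$ be the unperturbed and perturbed live frames at time $t$, and let $v=z/u$. By Lemmas C.4 and C.6, they differ by at most $\Delta\le u^2/16$. In particular $\tilde u\ge u/2$. Since $\|v\|\le1/u$,
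$$\Bigl\|\frac{\tilde z}{\tilde u}-v\Bigr\|\le\frac{\Delta\,(1+\|v\|)}{\tilde u}\le\frac{4\Delta}{u^2}\le\frac14.$$
Define $\pi$ by rounding $\tilde z/\tilde u$ to the nearest integer vector $(y,m)$ and returning $y/m$. Then $\pi(\tilde y_t)=h_t$. This readout does not depend on $s$, and its value is not fed back into the network.

Finally, $\alpha\cdot v$ is an integer with the sign of $\alpha\cdot(h_t,1)$. Hence $\alpha\cdot z-u/2$ is at least $u/2$ when the test holds, and at most $-u/2$ otherwise. The perturbation changes this value by at most $(1+\sum_i|\alpha_i|)\Delta$, which is below $u/2$ after enlarging $C$. The sign of $\alpha\cdot\tilde z-\tilde u/2$ therefore decides the test. ∎
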